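# The Price of Entanglement in Quantum Kernel Bandit Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit optimization of an unknown $k$-local observable over all $n$-qubit states. This is variational ground-state search with a fully expressive circuit, and it is the model in which linear projected quantum kernels are exact. The known regret guarantee is $\tilde O(n^k\sqrt T)$, whereas optimizing over product states costs only $\tilde O(\sqrt{n^{k+1}T})$. For every fixed $k\ge2$, we prove that the number of rounds needed to reach average regret $\varepsilon$ is
$$\Theta\big(n^{k+1}\varepsilon^{-3+1/k}\big)$$
for all $\varepsilon$ between a small inverse power of $n$ and a small constant. In this range the minimax regret grows as $T^{(2k-1)/(3k-1)}$, and for two-body observables it is $\Theta(n^{6/5}T^{3/5})$. We also show that the rate $n^k\sqrt T$ is optimal once $T\ge n^{4k}$, and we determine the regret within a factor $n^{1/3}$ in between. The upper bound rests on a sharp inequality for a random local Hamiltonian restricted to the low-energy space of another.

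## 1 Introduction

Variational quantum algorithms search for a state of extremal energy using noisy energy evaluations. Huang, Tan and Jose (2026) formulate this search as a *quantum kernel bandit* and ask how the expressivity of the model affects its learnability. The fidelity kernel has $4^n$ features. When the observable is $k$-local, a linear projected quantum kernel (LPQK) represents the reward exactly with $O(n^k)$ features, and they obtain regret $\tilde O(n^k\sqrt T)$.

That guarantee is vacuous until $T$ reaches $n^{2k}$. A classical spin system with $k$-body interactions has the same order of parameters but can be optimized after about $n^{k+1}$ rounds. We ask what the true regret of the quantum problem is. There are two difficulties:

- A net of all $n$-qubit states has doubly exponential size, so the union bound behind the classical result gains nothing.
- Product states are highly informative, but they may all be far from optimal. Near-optimal entangled states can reveal very little about the coefficients that distinguish them.

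Our main contributions are:

- **A New Regret Exponent.** We prove matching bounds of order $n^{k(k+1)/(3k-1)}T^{(2k-1)/(3k-1)}$, without logarithmic factors, on a polynomial range of horizons starting at $n^{k+1}$.
- **A Lower Bound at Every Horizon.** Regret is linear up to $T=n^{k+1}$, and the $n^k\sqrt T$ guarantee cannot be improved for $T\ge n^{4k}$. At such horizons entanglement costs a factor $n^{(k-1)/2}$, up to logarithms.
- **A Low-Energy Width Inequality.** If the low-energy states of a local Hamiltonian carry an $\varepsilon$ fraction of the available information about a random $k$-local perturbation, they respond to it with at most an $O(\varepsilon^{1/(2k)})$ fraction of the maximal strength.
- **Expressivity Can Help.** Restricting the circuit to a subspace can increase the minimax regret by a polynomial factor.

**Related Works:** Projected quantum kernels were introduced by Huang et al. (2021). The $\tilde O(n^k\sqrt T)$ guarantee also follows from linear bandit theory (Abbasi-Yadkori et al., 2011). Ma and Scarlett (2026) prove a lower bound $\Omega(\sqrt{T\gamma_T/\log T})$ over RKHS balls for general kernels, where $\gamma_T$ is the maximum information gain. For a kernel of rank $O(n^k)$, this is at most of order $\sqrt{n^kT}$. Bandits over unit vectors without a locality constraint are studied by Kotłowski and Neu (2019), Lumbreras et al. (2022) and Blanchard et al. (2026). A conflict between information and reward produces a $T^{2/3}$ regime in sparse linear bandits (Hao et al., 2020).

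Our algorithm follows the experimental-design approach of Wagenmaker et al. (2021), which reduces regret to Gaussian widths. The new part is the evaluation of the width. Our lower bound charges information to regret under a Gaussian prior, as Rusmevichientong and Tsitsiklis (2010) do. We also use random Pauli measurements (Huang et al., 2020), polynomial filters (Eldar and Harrow, 2017; Anshu and Metger, 2023), and pinning (Montanari, 2008; Raghavendra and Tan, 2012; Brandão and Harrow, 2016; Eldan, 2020).

## 2 Problem Setting

### 2.1 Bandits with Local Observables

Fix $k\ge2$. Throughout, $c,C>0$ depend only on $k$ and may change between lines, and $n$ is sufficiently large in terms of $k$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the operator, Frobenius and trace norms.

There are $D=\sum_{w\le k}\binom nw3^w=\Theta(n^k)$ Pauli strings $P$ of weight at most $k$. An observable is *$k$-local* if it is a real linear combination of them. The feature vector of a state is $\phi(\rho)=(\operatorname{Tr}P\rho)_P\in\mathbb R^D$.

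The unknown observable $H$ is $k$-local with $\|H\|\le1$, so mean rewards lie in $[-1,1]$. In round $t$ the learner prepares any pure state $\rho_t$ and observes
$$y_t=\operatorname{Tr}(H\rho_t)+\eta_t,$$
where the $\eta_t$ are independent standard Gaussians. The regret and the minimax regret are
$$R_T=\sum_{t=1}^T\big(\lambda_{\max}(H)-\operatorname{Tr}(H\rho_t)\big),\qquad R_T^*=\inf_{\text{learner}}\ \sup_H\ \mathbb E R_T .$$

### 2.2 Projected Kernels and Baselines

The LPQK of order $k$ averages $\operatorname{Tr}(\rho^s\rho'^s)$ over all subsystems $s$ of at most $k$ qubits, where $\rho^s$ is the reduced state. Its RKHS consists exactly of the functions $\rho\mapsto\operatorname{Tr}(H\rho)$ with $H$ $k$-local. We normalize these functions by their range rather than by their RKHS norm.

If the learner and the comparator are restricted to product states, a net of logarithmic size $O(n\log(nT))$ suffices. Finite-action algorithms then give regret $\tilde O(\sqrt{n^{k+1}T})$ (Lattimore and Szepesvári, 2020, Chapter 22). Product states already span all $D$ features, so the feature dimension does not distinguish this problem from ours.

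## 3 Balancing Information and Energy

Our bounds are stated in terms of
$$\mathcal R(n,T)=\min\Big\{T,\ \ n^{\frac{k(k+1)}{3k-1}}\,T^{\frac{2k-1}{3k-1}},\ \ n^k\sqrt T\Big\},\qquad c_k=\frac1{1000k^2}.$$
The middle term is the smallest when $n^{k+1}\le T\le n^{4k}$.

### 3.1 Lower Bound

**Theorem 1.** *For every $T\ge1$, $R_T^*\ge c\,\mathcal R(n,T)$.*

See Appendix B for the proof. The hard observable charges about $(r/n)^k$ for $r$ excitations and adds a random $k$-body term of strength $\alpha$. An entangled state with $r$ excitations can gain about $\alpha\sqrt{rn^k}$ from this term. To find such a state, the learner must acquire information of order $n^k$, while each round at this energy supplies only $O(\alpha^2r^k)$.

### 3.2 Energy-Weighted Design Algorithm

Put $\varepsilon_j=2^{-j}$ and, for a large constant $C_*$,
$$b_j=C_*\min\big\{n^{k+1}\varepsilon_j^{-2}\max(\varepsilon_j,n^{-c_k})^{1/k},\ \ D^2/\varepsilon_j\big\}.$$
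Let $j_*\in\{0,\dots,n\}$ minimize $b_j+\varepsilon_jT$. The set $\mathcal B$ and the designs $\pi$ below are supplied by fact (F3) of Appendix A.

**Algorithm 1.** Set $K_0=0$. For $j=0,\dots,j_*-1$:

1. Give each pure state the cost $\omega(\rho)=\operatorname{Tr}(K_j\rho)+\varepsilon_j$. Let $\pi$ be a design for the vectors $\phi(\rho)/\sqrt{\omega(\rho)}$.
2. Play each $\rho$ in the support of $\pi$ exactly $\lceil2b_j\pi(\rho)/\omega(\rho)\rceil$ times. Play each product state in $\mathcal B$ exactly $\lceil2\cdot3^kb_j/|\mathcal B|\rceil$ times.
3. Compute the least-squares estimate $\hat H$ from this phase, and set $K_{j+1}=\lambda_{\max}(\hat H)-\hat H$.

Afterwards, play a state in the kernel of $K_{j_*}$. Stop whenever $T$ rounds have elapsed.

**Theorem 2.** *Let $T\le2^n$. Algorithm 1 has the following guarantees.*

1. *If $T\le n^{k+1+2c_k}$ or $T\ge n^{4k}$, then $\mathbb ER_T\le C\,\mathcal R(n,T)$. Hence $R_T^*=\Theta(\mathcal R(n,T))$.*
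2. *In all cases, $\mathbb ER_T\le C\min\{T,\ n^{(k+1)/3}T^{2/3},\ n^k\sqrt T\}\le Cn^{1/3}\mathcal R(n,T)$.*

See Appendix C for the proof. For $T>2^n$, standard linear bandit algorithms match Theorem 1 up to logarithms. Theorems 1 and 2 show that average regret $\varepsilon$ takes $\Theta(n^{k+1}\varepsilon^{-3+1/k})$ rounds whenever $n^{-c_k/2}\le\varepsilon\le c$.

The same arguments show that a less expressive circuit can be harder to optimize.

**Corollary 1.** *There is a subspace such that, when the learner and the comparator are both restricted to it, the minimax regret is at least $cn^k\sqrt T$ for all $T\ge n^{2k+1}$. For $n^{2k+1}\le T\le n^{4k-2}$, this is at least $c\,(n^{4k-2}/T)^{1/6}R_T^*$.*

### 3.3 The Low-Energy Width Inequality

The estimation error in each phase is a Gaussian $k$-local Hamiltonian. What matters is its norm on the near-optimal states.

**Theorem 3.** *Let $K$ be $k$-local with $0\preceq K\preceq4$. Let $\varepsilon\ge n^{-c_k}$, and let $\Pi$ be the spectral projector of $K$ onto $[0,\varepsilon]$. Suppose that the $D\times D$ matrix $0\preceq\Sigma\preceq I$ satisfies*
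$$\phi(\rho)^\top\Sigma\,\phi(\rho)\le D\,(\operatorname{Tr}K\rho+\varepsilon)\quad\text{for all states }\rho. \tag{1}$$
*Let $G=\sum_P(\Sigma^{1/2}g)_P\,P$ with $g\sim\mathcal N(0,I_D)$. Then*
$$\mathbb E\,\|\Pi G\Pi\|\le C\,n^{(k+1)/2}\,\varepsilon^{1/(2k)}.$$

See Appendix E for the proof. Matrix concentration gives the bound $Cn^{(k+1)/2}$, which leads to regret of order $T^{2/3}$. The extra factor $\varepsilon^{1/(2k)}$ gives the optimal rate, and Theorem 1 implies that its exponent cannot be improved.

The proof converts a large value of $\mathbb E\|\Pi G\Pi\|$ into an informative ensemble of low-energy states, which (1) forbids. We first express the response to the $k$-body field $G$ through $k$-th order responses to random one-body fields. We then measure a small fraction of the qubits. This costs little energy and makes the relevant moments nearly Gaussian. The exponent finally comes from Hölder's inequality for the resulting covariance matrices.

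## 4 Conclusion

The learnability of a projected quantum kernel depends on how much information its near-optimal states carry, and the number of features does not capture this. With all states available, learning begins after $\Theta(n^{k+1})$ rounds. Regret then grows with exponent $(2k-1)/(3k-1)$ before eventually reaching the rate $n^k\sqrt T$. Appendix F lists what remains open.

# Supplementary Material

## A Standard Tools

**(F1) Hypercontractivity** (O'Donnell, 2014). A Hilbert-space-valued polynomial $f$ of degree $d$ in independent signs or Gaussians satisfies $\|f\|_{L^p}\le(p-1)^{d/2}\|f\|_{L^2}$ for $p\ge2$.

**(F2) Log-Sobolev inequality** (O'Donnell, 2014). On the uniform Boolean cube, $\operatorname{Ent}(|f|^2)\le2\sum_S|S|\,|\hat f(S)|^2$.

**(F3) Designs.** Every compact spanning subset of $\mathbb R^D$ carries a probability measure $\pi$ on $O(D\log D)$ points such that $z^\top(\mathbb E_{w\sim\pi}ww^\top)^{-1}z\le2D$ for all $z$ in the set. To obtain it, sample from the design of Kiefer and Wolfowitz (1960) and apply the matrix Chernoff bound (Tropp, 2012).

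A random product of Pauli eigenstates has $\mathbb E\phi\phi^\top=\operatorname{diag}(3^{-\mathrm{wt}(P)})$. The same sampling therefore gives a list $\mathcal B$ of at most $CD\log D$ product states over which the average of $\phi\phi^\top$ is at least $\frac123^{-k}I$.

**(F4) Small-error approximation** (Buhrman et al., 1999). For $1\le d\le n$, some real polynomial $\mathsf r$ of degree at most $d$ satisfies $|\mathsf r(j)-1\{j=0\}|\le Ce^{-cd^2/n}$ for $j=0,\dots,n$.

**(F5) Gaussian channel** (Eldan, 2020; El Alaoui and Montanari, 2022). Let $X$ be bounded and let $Y_s=sX+\mathsf B_s$, where $\mathsf B$ is an independent Brownian motion. The law of $X$ given the path up to time $s$ depends only on $Y_s$. Its covariance $\Xi_s$ satisfies $\frac d{ds}\mathbb E\operatorname{Tr}\Xi_s=-\mathbb E\|\Xi_s\|_F^2$.

## B Proof of Theorem 1 and Corollary 1

### B.1 The Hard Observables

Take $k$ disjoint groups of $m=\lfloor n/k\rfloor$ qubits and ignore any remaining qubits. Let $N_a$ count the qubits of group $a$ that are in state $|1\rangle$, and let $N=\sum_aN_a$. Define
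$$K_\circ=\frac1{2k}\sum_{a=1}^k\binom{N_a}k\Big/\binom mk,\qquad G_\theta=\sum_{i_1,\dots,i_k}\theta_{i_1\dots i_k}X_{i_1}\cdots X_{i_k},$$
where $i_a$ ranges over group $a$ and $X_i$ is the Pauli operator. Both are $k$-local, and
$$0\preceq K_\circ\preceq\tfrac12,\qquad K_\circ\preceq C(N/n)^k,\qquad (N+1)^k\preceq C(1+n^kK_\circ). \tag{2}$$
Let $\mathcal S_j$ be the subspace on which every $N_a\le j$. Since $k\ge2$, $K_\circ$ vanishes on $\mathcal S_1$.

Define $\mu(\rho)$ by $\operatorname{Tr}(G_\theta\rho)=\langle\theta,\mu(\rho)\rangle$. Let $\Lambda(\theta)$ be $m^{(k-2)/2}$ times the maximum of the multilinear form $\theta$ over $k$-tuples of unit vectors. For a standard Gaussian $\theta$, a net argument gives $\mathbb E\Lambda(\theta)^2\le Cn^{k-1}$.

**Lemma 1.** *Let $\rho$ be a state and let $\ell=\operatorname{Tr}N\rho$.*

*(a) $|\mu(\rho)|^2\le C\operatorname{Tr}((N+1)^k\rho)$.*

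*(b) $\langle\theta,\mu(\rho)\rangle\le C(|\theta|\sqrt\ell+\Lambda(\theta)\ell)$ for every $\theta$.*

*(c) If $\theta$ is standard Gaussian and $1\le j\le m$, the expected top eigenvalue of $G_\theta$ compressed to $\mathcal S_j$ is at least $c\sqrt{jn^k}$.*

*Proof.* In the $X$ eigenbasis, vectors are functions of signs $s=(s^1,\dots,s^k)$. The vector $|0\cdots0\rangle$ is the constant function, $N$ is the degree, and $G_\theta$ is multiplication by the multilinear form $G(s)$.

(a) By convexity, assume that $\rho$ is a pure state $\psi=\sum_j\psi_j$ with $N\psi_j=j\psi_j$. Hölder's inequality and (F1) with $p=j+2$ give
$$|G\psi_j|\le\|G\|_{L^{2p}}\|\psi_j\|_{L^{2p/(p-1)}}\le C(j+1)^{k/2}|\theta||\psi_j|.$$
Since $G$ changes the degree by at most $k$, Cauchy–Schwarz gives $\langle\psi|G|\psi\rangle\le C|\theta|\langle\psi|(N+1)^k|\psi\rangle^{1/2}$. Maximize over unit $\theta$.

(b) Let $\theta_j$ be $\theta$ contracted with $s^{j+1},\dots,s^k$. Then $\mathbb E_{s^1}e^{\lambda G}\le e^{\lambda^2|\theta_1|^2/2}$. For $j\ge2$ we have $\theta_{j-1}=M_js^j$, where $\|M_j\|_F=|\theta_j|$ and $\|M_j\|\le\Lambda(\theta)$. If $u\Lambda(\theta)^2\le1/4$, then
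$$\mathbb E_{s^j}e^{u|M_js^j|^2}\le\det(I-2uM_j^\top M_j)^{-1/2}\le e^{2u|\theta_j|^2}.$$
Iterating gives $\log\mathbb Ee^{\lambda G}\le C\lambda^2|\theta|^2$ for $0<\lambda\le c/\Lambda(\theta)$.

By (F2) and convexity, the law of $s$ in the state $\rho$ has relative entropy at most $2\ell$ from the uniform law. The entropy variational formula yields $\operatorname{Tr}(G\rho)\le2\ell/\lambda+C\lambda|\theta|^2$. Optimize over $\lambda$.

(c) The vectors $G^i|0\cdots0\rangle$ with $i\le j$ lie in $\mathcal S_j$, so the compression has norm at least $\|G\|_{L^{2j}}$. Its spectrum is symmetric, because conjugation by $(-1)^{N_1}$ negates it.

Consider the density $\varrho(s)=\prod_i(1+\sqrt{j/m}\,s^1_i\operatorname{sign}(\theta_1)_i)$. It has $\|\varrho\|_{L^2}^2\le e^j$, so its norm in the dual of $L^{2j}$ is at most $\sqrt e$ by interpolation. Thus
$$\|G\|_{L^{2j}}\ge e^{-1/2}\,\mathbb E_s[\varrho G]=\sqrt{j/(em)}\;\mathbb E_s\sum_i|(\theta_1)_i|.$$
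Each $(\theta_1)_i$ is $\mathcal N(0,m^{k-1})$, which proves the claim. ∎

### B.2 Proof of Theorem 1

Restarting a learner shows that $R^*_{T'}\le\lceil T'/T\rceil R^*_T$. It therefore suffices to treat $T\ge n^{k+1}$. For a small constant $\beta>0$, set
$$r=\max\big\{1,(\beta n^{4k}/T)^{1/(3k-1)}\big\},\qquad\alpha^2=\frac{\beta n^k}{Tr^k},\qquad\delta=\alpha\sqrt{rn^k}.$$
Then $\delta\le(r/n)^k$, with equality if $r>1$. Also $r/n\le\max\{1/n,\beta^{1/(3k-1)}\}$. Draw a standard Gaussian $\theta$ and let $H=\alpha G_\theta-K_\circ$. The constants in the next two steps do not depend on $\beta$.

**The optimal reward.** Lemma 1(c) and (2) give
$$\mathbb E\lambda_{\max}(H)\ge c\alpha\sqrt{jn^k}-C(j/n)^k\,1\{j\ge2\}.$$
Take $j=\lceil c'r\rceil$ with $c'$ small. If $j\ge2$, then $r>1$ and $j\le2c'r$. In both cases $\mathbb E\lambda_{\max}(H)\ge c_0\delta$ for a constant $c_0>0$.

**The learner's reward.** Let $\bar\theta$ be the posterior mean after $T$ rounds, and let $\mu_t=\mu(\rho_t)$. Define $y$ by
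$$yr^k=\frac1T\sum_t\mathbb E\operatorname{Tr}((N+1)^k\rho_t).$$
The posterior covariance is $(I+\alpha^2\sum_t\mu_t\mu_t^\top)^{-1}$. Hence Lemma 1(a) gives
$$\mathbb E|\bar\theta|^2\le\alpha^2\sum_t\mathbb E|\mu_t|^2\le C\beta yn^k.$$
Since $\Lambda$ is a norm, $\mathbb E\Lambda(\bar\theta)^2\le Cn^{k-1}$. Moreover, $\mathbb E\langle\theta,\mu_t\rangle=\mathbb E\langle\bar\theta,\mu_t\rangle$. Apply Lemma 1(b) to $\bar\theta$, followed by Cauchy–Schwarz, Jensen and (2):
$$\frac1{T\delta}\sum_t\mathbb E\operatorname{Tr}(H\rho_t)\le C\sqrt\beta\,y^{\frac12+\frac1{2k}}+C\sqrt{r/n}\;y^{\frac1k}-(y/C-1)_+ .$$
Both exponents are below one. The supremum of the right side over $y\ge0$ is therefore at most $c_0/2$ when $\beta$ is small and $n$ is large. So the Bayesian regret is at least $c_0\delta T/2$.

**The norm constraint.** Each $\alpha G(s)$ has variance at most $\delta^2/r\le\delta/n$. Thus $\|\alpha G_\theta\|>1/2$ with probability at most $2^{n+1}e^{-n/(8\delta)}$. Since $\delta$ is small, Cauchy–Schwarz shows that this event contributes $o(\delta T)$ to the Bayesian regret. Outside it, $\|H\|\le1$. Hence
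$$R_T^*\ge c\,\delta T=c\sqrt{\beta T}\,n^kr^{-(k-1)/2}\ge c'\,\mathcal R(n,T).\qquad∎$$

### B.3 Proof of Corollary 1

Use the subspace $\mathcal S_1$, and take $r=1$ with $\alpha$ and $\delta$ defined as above. The expected optimum is at least $c\delta$ by Lemma 1(c). Now $y\le(k+1)^k$ automatically, so the learner's average reward is at most $C\delta(\sqrt\beta+n^{-1/2})$.

For $T\ge n^{2k+1}$ we have $\delta^2\le\beta/n$. The norm constraint fails with probability at most $2^{n+1}e^{-1/(8\delta^2)}$, which is again negligible. The regret is therefore at least $c\delta T=c\sqrt\beta\,n^k\sqrt T$. The comparison with $R_T^*$ follows from part 2 of Theorem 2. ∎

## C Proof of Theorem 2

Let $K^*=\lambda_{\max}(H)-H$. We show that, with high probability, every $j\le j_*$ satisfies
$$\tfrac14(K_j+\varepsilon_j)\preceq K^*+\varepsilon_j\preceq4(K_j+\varepsilon_j),\qquad\|K_j\|\le4. \tag{3}$$
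This holds for $j=0$. Assume it for $j$, condition on the earlier phases, and drop the subscript.

The least-squares error is $\hat H-H=G/\sqrt b$, with $G$ as in Theorem 3. The product states ensure $\Sigma\preceq I$. The design ensures (1) for pure states, and convexity extends it to all states. Put
$$Z=\sup_\rho\frac{|\operatorname{Tr}G\rho|}{\operatorname{Tr}K\rho+\varepsilon}=\|(K+\varepsilon)^{-1/2}G(K+\varepsilon)^{-1/2}\|.$$
By (1), $Z$ is $\sqrt{D/\varepsilon}$-Lipschitz in $g$. In particular, $\mathbb EZ\le D/\sqrt\varepsilon$.

Let $\Pi_l$ project onto $K\le2^l\varepsilon$. Condition (1) remains true when $\varepsilon$ is increased. Splitting the spectrum of $K$ into dyadic bands and applying Theorem 3 therefore gives
$$\mathbb EZ\le\frac C\varepsilon\sum_{l\ge0}2^{-l/2}\,\mathbb E\|\Pi_lG\Pi_l\|\le\frac C\varepsilon\,n^{(k+1)/2}\max(\varepsilon,n^{-c_k})^{1/(2k)}.$$
The series converges because $k\ge2$. Since $b\varepsilon/D\ge cC_*n$, Gaussian concentration gives $Z\le\sqrt b/64$ with probability at least $1-e^{-2n}$, provided $C_*$ is large.

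On this event, $\pm(\hat H-H)\preceq(K^*+\varepsilon_j)/16$. Consequently $|\lambda_{\max}(\hat H)-\lambda_{\max}(H)|\le\varepsilon_j/16$, and
$$\pm(K_{j+1}-K^*)\preceq\tfrac14(K^*+\varepsilon_{j+1}).$$
This proves (3) for $j+1$.

Under (3), phase $j$ has regret at most $C(b_j+D\log D)\le Cb_j$, and the final state has gap at most $4\varepsilon_{j_*}$. Failures contribute $O(1)$ in expectation, and $b_{j+1}\ge2b_j$. Therefore
$$\mathbb ER_T\le C\min_{0\le j\le n}(b_j+\varepsilon_jT).$$

For $T\le n^{k+1}$, use $R_T\le2T$. Otherwise, choose $\varepsilon_j$ within a factor of two of one of
$$(n^{k+1}/T)^{k/(3k-1)},\qquad(n^{k+1}/T)^{1/3},\qquad\min\{1,D/\sqrt T\}.$$
The first is at least $n^{-c_k}$ when $T\le n^{k+1+2c_k}$, and it gives the middle term of $\mathcal R$. The other two give $n^{(k+1)/3}T^{2/3}$ and $n^k\sqrt T$. The ratio of the minimum in part 2 to $\mathcal R$ is largest at $T=n^{4k-2}$, where it equals $n^{(k-1)/(3k-1)}<n^{1/3}$. ∎

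## D Wick's Formula after a Weak Observation

The usual pinning lemma makes a covariance small. We need the stronger statement that the higher moments become Gaussian.

Call a tensor *admissible* if, for some partition of its indices into two possibly empty groups, the resulting matrix has operator norm at most one. Contracting an index with a vector of norm at most one preserves admissibility. An admissible tensor of order $l$ over $\mathbb R^M$ has squared Frobenius norm at most $M^{\lfloor l/2\rfloor}$.

**Lemma 2.** *Let $X\in\mathbb R^M$ be random with $|X|\le1$, and let $s_0\ge M^{9/10}$. There is $s\in(0,s_0]$ with the following property. Let $Y=Y_s$ be as in (F5), let $\mu$ and $\Xi$ be the mean and covariance of $X$ given $Y$, and let $\mathsf X\mid Y\sim\mathcal N(\mu,\Xi)$. Then $\mathbb E\|\Xi\|_F^2\le C/s_0$, and every $Y$-measurable admissible tensor $\mathsf T$ of order $j\le2k$ satisfies*
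$$\big|\mathbb E\langle\mathsf T,X^{\otimes j}\rangle-\mathbb E\langle\mathsf T,\mathsf X^{\otimes j}\rangle\big|\le CM^{-1/25}.$$

*Proof.* Put $h=M^{4/5}$. Primes denote conditioning on the path up to time $s+h$.

**Choice of $s$.** The matrices $\mathbb E[XX^\top\oplus(1-|X|^2)\mid Y_s]$ form a martingale of density matrices. By the quantum Pinsker inequality, the expected squared trace norm of an increment is at most twice the expected decrease in von Neumann entropy. The total decrease is at most $\log(M+1)$.

The mean is a martingale of norm at most one, and (F5) gives $\int_0^\infty\mathbb E\|\Xi_s\|_F^2\,ds\le1$. Averaging over $s\in(0,s_0]$, we find an $s$ with
$$\mathbb E|\mu'-\mu|+\mathbb E\|\Xi'-\Xi\|_1\le CM^{-1/25},\qquad\mathbb E\|\Xi\|_F^2+\mathbb E\|\Xi'\|_F^2\le C/s_0. \tag{4}$$

**Affine approximation.** Let $f(X)=\mathsf T(\cdot,X,\dots,X)$. Then $|f(X)|\le1$, $\|\nabla f(X)\|\le j$, and $\|\nabla^lf(X)\|_F^2\le CM^{\lfloor(l+1)/2\rfloor}$.

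Write $\hat X=(Y_{s+h}-Y_s)/h=X+\xi$, where $\xi\sim\mathcal N(0,I/h)$ is independent of $(X,Y)$. Let $\hat f=e^{-\Delta/(2h)}f$, where $\Delta$ is the Laplacian, and let $\hat J=\nabla\hat f(\hat X)$. With colons denoting Wick ordering, Taylor's formula gives the Hermite expansion
$$\hat f(X+\xi)=\sum_lf_l(\xi),\qquad f_l(\xi)=\tfrac1{l!}\nabla^lf(X)[:\!\xi^{\otimes l}\!:].$$
Since $(\xi\cdot\nabla-\Delta/h)f_l=lf_l$, we have
$$\hat f(\hat X)+h^{-1}\Delta\hat f(\hat X)+\hat J(X-\hat X)=f(X)-\sum_{l\ge2}(l-1)f_l(\xi).$$
Thus $f(X)=\hat a+\hat JX+e$, where $\hat a$ and $\hat J$ are known at time $s+h$. The norm formula for Hermite polynomials gives
$$\mathbb E|e|^2\le C\sum_{l=2}^{j}h^{-l}M^{\lfloor(l+1)/2\rfloor}\le CM^{-2/5},$$
$$\mathbb E\|\hat J-\nabla f(X)\|_F^2\le C\sum_{l=1}^{j}h^{-l}M^{\lfloor(l+2)/2\rfloor}\le CM^{2/5}.$$

**Stein's identity.** It follows that $\mathbb E\langle X-\mu',f(X)\rangle=\mathbb E\operatorname{Tr}(\hat J\Xi')+O(M^{-1/5})$. By (4), replacing $\hat J$ with $\nabla f(X)$ costs $O(M^{-1/4})$. Then replacing $\mu',\Xi'$ with $\mu,\Xi$ costs $O(M^{-1/25})$. Hence
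$$\mathbb E\langle X,f(X)\rangle=\mathbb E\langle\mu,f(X)\rangle+\mathbb E\operatorname{Tr}(\Xi\,\nabla f(X))+O(M^{-1/25}).$$
The Gaussian vector $\mathsf X$ satisfies this identity without error.

The right side is a sum of $j$ evaluations of $Y$-measurable admissible tensors of lower order. For the trace term, this holds because $\Xi$ is a mixture of matrices $ww^\top$ with $|w|\le1$. Induction on $j$, starting from the exact cases $j\le1$, finishes the proof. ∎

## E Proof of Theorem 3

### E.1 Reduction to a Classical Polynomial

Measure each qubit in a uniformly random Pauli basis. Record the outcome as $x\in\mathbb R^{3n}$, where $x_{i\beta}=\pm3$ if qubit $i$ was measured in basis $\beta$ with result $\pm1$, and $x_{i\beta}=0$ otherwise. There are $6^n$ outcomes, and each has $|x|^2=9n$.

Let $V\psi=\psi\otimes|+\rangle^{\otimes n}$, where the qutrit state $|+\rangle$ is the uniform superposition of the three basis labels. The outcomes label an orthonormal product basis of $(\mathbb C^2\otimes\mathbb C^3)^{\otimes n}$, and functions of $x$ act as diagonal operators. For $P=\prod_i\sigma_i^{\beta_i}$, the monomial $x_P=\prod_ix_{i\beta_i}$ satisfies $V^\dagger x_PV=P$.

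Let $J:(\mathbb R^{3n})^{\otimes k}\to\mathbb R^D$ average the $k!$ entries belonging to each string of weight $k$, and output zero at lower weights. Put $Q=\Sigma^{1/2}J$. Then $\|Q\|\le1$, and $Q$ is invariant under permutations of the tensor factors. Define
$$F(x)=\langle g,Qx^{\otimes k}\rangle,\qquad\mathcal Q(y,z)=(Qy^{\otimes k})^\top Qz^{\otimes k},\qquad W=\mathbb E\|\Pi V^\dagger FV\Pi\|.$$

Taking maxima of $6^n$ Gaussians gives $W\le Cn^{(k+1)/2}$ and $\mathbb E\|G-V^\dagger FV\|\le Cn^{k/2}$. It therefore suffices to prove
$$W^2\le Cn^{k+1}\varepsilon^{1/k},$$
and we may assume that $\varepsilon\le1$ and $W^2\ge\varepsilon n^{k+1}$.

### E.2 From a $k$-Body Field to One-Body Fields

**Lemma 3.** *There are integers $q\in[c\varepsilon^3n,n]$ and $\tau\in[1,21n/q]$, a random state $\rho$, and a jointly distributed vector $u=(u_1,\dots,u_\tau)\in(\mathbb R^{3n})^\tau$ with the following properties. Here $x$ is the outcome of measuring $\rho$.*

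*(i) $\mathbb E\operatorname{Tr}K\rho\le5\varepsilon$.*

*(ii) Given $x$ and $(u_l)_{l\ne t}$, the density of $u_t$ with respect to the standard Gaussian measure has $L^2$ norm at most $e^{Cq}$. Given $x$, the corresponding norm for $u$ is at most $e^{Cn}$.*

*(iii) $W^2\le Cq\,(n/q)^{k/2}\sum_{t\le\tau}|\mathbb E\,\mathcal Q(x,u_t)|$.*

*Proof.* We choose a large constant $C_1$, then a small $a_1$, then a smaller $a_2$. Let $d=\lfloor a_1\varepsilon n\rfloor$. Let $q$ be the largest even integer at most $a_2\varepsilon^3n$. Put $L=\lceil20n/q\rceil$, $\lambda=q/W$ and $\nu=q/(9n)$.

**Step 1: A filter.** For $y\in[0,4]$, let $\mathsf p(y)=\Pr(\mathrm{Bin}(d,y/4)\le d\varepsilon/2)$. This is a polynomial of degree at most $d$ with values in $[0,1]$. It is at least $1/2$ on $[0,\varepsilon]$ by Markov's inequality, and at most $e^{-d\varepsilon/8}$ on $[4\varepsilon,4]$ by Chernoff's bound. Set
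$$A=V\mathsf p(K)V^\dagger=\mathsf p(K)\otimes|+\rangle\langle+|^{\otimes n}.$$
Apply (F4) to the number of qutrits not in state $|+\rangle$. It shows that $A$ is within $Ce^{-cd^2/n}$ of a sum of operators acting on at most $(k+1)d$ sites each. So, for sets of outcomes $\mathcal X,\mathcal X'$ at Hamming distance greater than $(k+1)d$,
$$\|1_{\mathcal X}A1_{\mathcal X'}\|\le Ce^{-cd^2/n}. \tag{5}$$

**Step 2: A growing product.** The Gould–Hopper (1962) polynomial
$$\mathsf h(y,z)=\sum_{j=0}^q\frac{y^j}{j!}\,\frac{z^{k(q-j)}}{(k(q-j))!}$$
satisfies $\partial_y\mathsf h=\partial_z^k\mathsf h$. Let $v_1,\dots,v_L\in\mathbb C^{3n}$ be independent standard complex Gaussians. Write $\mathbb E_0$ for expectation over the Gaussian pair $(g,v)$. Define diagonal operators $U_t(x)=\mathsf h(\lambda F(x),\sqrt\nu\,v_t^\top x)$. They satisfy
$$\nabla_gU_t=\lambda\nu^{-k/2}\,Q\,\nabla_{v_t}^{\otimes k}U_t. \tag{6}$$
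Since $\nu|x|^2=q$ and powers of a complex Gaussian are orthogonal,
$$\mathbb E_{v_t}U_t=\frac{(\lambda F)^q}{q!},\qquad\mathbb E_{v_t}|U_t(x)|^2\le e^{2\lambda|F(x)|+q}. \tag{7}$$

Let $\Psi_0=I$ and $\Psi_t=AU_t\Psi_{t-1}$. For a random matrix, write $\|\Psi\|_*^2=\mathbb E_0\|\Psi\|_F^2$. Since $A\succeq\frac12V\Pi V^\dagger$ and $q$ is even, the spectral radius of $AF^q$ is
$$\|F^{q/2}AF^{q/2}\|\ge\tfrac12\|\Pi V^\dagger F^qV\Pi\|\ge\tfrac12\|\Pi V^\dagger FV\Pi\|^q.$$
Jensen's inequality, first in $v$ and then in $g$, gives $\|\Psi_L\|_*\ge(q^q/(2\,q!))^L$. Also $\|\Psi_0\|_*=6^{n/2}\le e^{qL/20}$. By Stirling's formula, some $\tau\le L$ has $\|\Psi_\tau\|_*\ge e^{0.9q}\|\Psi_{\tau-1}\|_*$. Put $\Psi=\Psi_{\tau-1}/\|\Psi_{\tau-1}\|_*$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ below $1/8$ and $1$ above $1/4$. By (7),
$$\|1_{\{|F|\le W/4\}}U_\tau\Psi\|_*\le e^{3q/4}. \tag{8}$$
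Hence, for some fixed sign $\varsigma$, the matrix
$$\Phi=A\,\chi(\varsigma F/W)\,U_\tau\Psi$$
has $\|\Phi\|_*\ge e^{0.8q}$.

Give $(g,v,x)$ the law with density $|\langle x|\Phi|^2/\|\Phi\|_*^2$ with respect to Gaussian measure times counting measure. Write $\mathbb E$ for its expectation, and set $\rho=V^\dagger\Phi\Phi^\dagger V/\|\Phi\|_F^2$. The range of $\Phi$ lies in the range of $V$. So, given $(g,v)$, the variable $x$ is the outcome of measuring $\rho$.

**Step 3: Low energy and large response.** Let $F^*=\max_x|F(x)|$. Let $\mathcal G$ be the event that
$$F^*\le C_1n^{(k+1)/2},\qquad|F(x)-F(x')|\le C_1n^{k/2}\operatorname{dist}(x,x')^{1/2}\ \text{ for all }x,x'.$$
The variance of $F(x)-F(x')$ is at most $Cn^{k-1}\operatorname{dist}(x,x')$. For large $C_1$, a union bound shows that $\mathcal G^c$ has Gaussian probability at most $e^{-cC_1^2n}$.

The polynomial $\Psi$ has degree at most $21kn$, so $\mathbb E_0\|\Psi\|_F^4\le e^{Cn}$ by (F1). Each $\lambda F(x)$ has variance at most $9^kn$, so $\mathbb E_0[(1+F^*)^4e^{8\lambda F^*}]\le e^{Cn}$. These constants do not depend on $C_1,a_1,a_2$. By (7) and Hölder's inequality, we can fix $C_1$ so that
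$$\mathbb E[1_{\mathcal G^c}(1+F^*)]\le e^{-n}. \tag{9}$$

On $\mathcal G$ we have $\lambda F^*\le C_1q/\sqrt\varepsilon$, and therefore
$$\|1_{\mathcal G}U_\tau\Psi\|_*\le e^{2C_1a_2\varepsilon^2n}. \tag{10}$$
Also on $\mathcal G$, the sets $\{\varsigma F\le W/16\}$ and $\{\varsigma F\ge W/8\}$ are at distance at least $\varepsilon n/(256C_1^2)$. Choose $a_1$ so that this exceeds $(k+1)d$. Then choose $a_2$ so that the product of (10) with each of $e^{-d\varepsilon/8}$ and the bound in (5) is at most $e^{-c\varepsilon^2n}$.

It follows that, on $\mathcal G$, both the expected weight of $\rho$ on $K>4\varepsilon$ and the probability of $\varsigma F(x)\le W/16$ are at most $e^{-c\varepsilon^2n}$. Together with (9), this proves (i) and
$$|\mathbb EF(x)|\ge W/20. \tag{11}$$

**Step 4: Integration by parts.** Let $\Phi_x=\langle x|\Phi$. Gaussian integration by parts in $g$ gives
$$\mathbb EF(x)=\frac2{\|\Phi\|_*^2}\operatorname{Re}\sum_x\mathbb E_0\big\langle\Phi_x,\ (Qx^{\otimes k})^\top\nabla_g\Phi_x\big\rangle.$$
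By (8), the term in which $\chi$ is differentiated contributes at most $Cn^kW^{-1}e^{-q/20}=o(1)$. By (6), the remaining part of $\nabla_g\Phi$ is $\lambda\nu^{-k/2}\sum_{t\le\tau}Q\nabla_{v_t}^{\otimes k}\Phi$.

On holomorphic polynomials with Gaussian measure, differentiation is adjoint to multiplication by the variable (Bargmann, 1961). Therefore
$$\mathbb EF(x)=2\lambda\nu^{-k/2}\operatorname{Re}\sum_{t\le\tau}\mathbb E\,\mathcal Q(x,\bar v_t)+o(1).$$
The tensor $\bar v_t^{\otimes k}$ is $2^{k/2}$ times the average over $\vartheta\in[0,2\pi]$ of $e^{ik\vartheta}(\sqrt2\operatorname{Re}e^{i\vartheta}v_t)^{\otimes k}$. So there are fixed angles $\vartheta_t$ for which $u_t=\sqrt2\operatorname{Re}(e^{i\vartheta_t}v_t)$ satisfies
$$|\mathbb E\mathcal Q(x,\bar v_t)|\le2^{k/2}|\mathbb E\mathcal Q(x,u_t)|.$$
With (11), this proves (iii).

Finally, $\Phi_x$ has degree at most $kq$ in each $v_t$. By (F1), the density of $v_t$ given $g$, $x$ and the other $v_l$ has $L^2$ norm at most $3^{kq}$. Likewise, the density of $v$ given $(g,x)$ has norm at most $3^{21kn}$. Mixing and taking marginals do not increase these norms, which proves (ii). ∎

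### E.3 Bounding the Response by the Information

**Step 1: A weak observation.** Put $a=1/(100k)$, $M=3n(\tau+1)$ and $\mathcal E=M^{k-a/2}$. We have $n\le M\le Cn\varepsilon^{-3}$ and $n^{-a/2}\le\varepsilon^{5k}$. Hence
$$M^{1-a}\le q,\qquad(n/q)^{k/2}\,\mathcal E\le C\varepsilon n^k. \tag{12}$$

By Lemma 3(ii) and Cauchy–Schwarz, $\Pr(|u|^2>z)\le e^{-cz}$ for all $z\ge C_0M$, where $C_0$ is a large constant. So replacing $u$ with $\tilde u=u\,1\{|u|^2\le C_0M\}$ changes each expectation in (iii) by $o(1)$.

Apply Lemma 2 to $X=(x,\tilde u)/\sqrt{9n+C_0M}$ with $s_0=M^{1-a}$. Let $Y$ be the resulting observation.

**Step 2: The information is small.** We claim that
$$\mathbb E\big|Q\,\mathbb E[x^{\otimes k}\mid\tilde u,Y]\big|^2\le C\varepsilon n^k. \tag{13}$$
At each site, $Y/\sqrt s$ observes $x$ through one of six unit-covariance Gaussians whose means have norm $O(M^{-a/2})$. These six laws share a common component of mass at least $1-\varepsilon$. So $Y$ can be generated from $(u,\mathcal I,x_{\mathcal I})$, where $\mathcal I$ contains each site independently with probability $\varepsilon$.

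Let $\mathcal F$ be generated by $(\rho,u,\mathcal I,x_{\mathcal I})$. Let $\rho'$ be the conditional state of the unmeasured qubits, tensored with the maximally mixed state on $\mathcal I$. Given $\rho$, the mean of $\rho'$ is $\rho$ depolarized at rate $\varepsilon$.

The energy of a depolarized state is a polynomial of degree at most $k$ in the rate, with values in $[0,4]$ on $[0,1]$. Markov's inequality for derivatives of polynomials and Lemma 3(i) give $\mathbb E\operatorname{Tr}K\rho'\le C\varepsilon$.

We have $\mathbb E[x_P\mid\mathcal F]=\operatorname{Tr}P\rho'$ whenever $P$ avoids $\mathcal I$. Therefore
$$\mathbb E\big|J\,\mathbb E[x^{\otimes k}\mid\mathcal F]-\phi(\rho')\big|^2\le C\varepsilon n^k+Cn^{k-1}.$$
Now (1), $\Sigma\preceq I$ and Jensen's inequality give (13).

**Step 3: Gaussian formulas.** The following quantities are conditional on $Y$, and inverses are taken on ranges. Put
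$$m=\mathbb E[x\mid Y],\qquad w_t=\mathbb E[\tilde u_t\mid Y],\qquad\Xi_x=\operatorname{Cov}(x\mid Y),\qquad\Omega=\operatorname{Cov}(\tilde u\mid Y).$$
Let $B_t=\operatorname{Cov}(\tilde u_t,x\mid Y)\,\Xi_x^{-1/2}$. Stack the $w_t$ into $w$ and the $B_t$ into $B$, so that $BB^\top\preceq\Omega$. Let $\Gamma$ be $\Xi_x^{1/2}$ with all eigenvalues above $M^a$ set to zero. Define
$$S=B^\top(\Omega+I)^{-1}B,\qquad\hat x=m+\Gamma B^\top(\Omega+I)^{-1}(\tilde u-w),\qquad\mathcal T_j=Q\,(m^{\otimes(k-j)}\otimes\Gamma^{\otimes j}).$$
Then $0\preceq S\preceq I$ and $\|\mathcal T_j\|_F^2\le(9n)^k$. Also $\operatorname{Cov}(\hat x\mid Y)=\Gamma S'\Gamma$ for some $0\preceq S'\preceq S$.

We evaluate $\mathbb E\mathcal Q(y,z)$ for $y,z\in\{x,\hat x,\tilde u_t\}$ through three replacements. Each costs $O(\mathcal E)$.

- Replace $X$ with the Gaussian $\mathsf X$. Both $y$ and $z$ are affine in $X$, with $Y$-measurable coefficients of norm at most $CM^{a+1/2}$. By Lemma 2, the cost is at most $CM^{k+2ak-1/25}=CM^{k-1/50}$. All resulting Gaussian vectors have conditional second moment $O(M)$.
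- Replace the Gaussian version $m+\Xi_x^{1/2}\zeta$ of $x$ with $m+\Gamma\zeta$. Since $\mathbb E\|\Xi_x\|_F^2\le CM^{1+a}$, the mean squared change is at most $CM^{1-a}$. The cost is at most $CM^{k-a/2}$.
- In Wick's formula, discard the terms that pair two factors of $y^{\otimes k}$ or two factors of $z^{\otimes k}$. Such a pairing replaces a factor of size $O(M)$ with the Frobenius norm of a covariance. The cost is at most $CM^{k-1+(1+a)/2}$.

With $\gamma_j=\binom kj^2j!$, what remains is the expectation over $Y$ of
$$\sum_{j=0}^k\gamma_j\operatorname{Tr}\Big[Q\Big(\big(\mathbb E[y\mid Y]\,\mathbb E[z\mid Y]^\top\big)^{\otimes(k-j)}\otimes\operatorname{Cov}(y,z\mid Y)^{\otimes j}\Big)Q^\top\Big].$$
After the replacements, the covariances of the pairs $(x,\hat x)$, $(\hat x,\hat x)$ and $(x,\tilde u_t)$ are $\Gamma S\Gamma$, $\Gamma S'\Gamma$ and $\Gamma B_t^\top$.

Since $\hat x$ is a function of $(\tilde u,Y)$, the left side of (13) is at least $2\mathbb E\mathcal Q(x,\hat x)-\mathbb E\mathcal Q(\hat x,\hat x)$. Using $S'^{\otimes j}\preceq S^{\otimes j}$ and (12), we obtain
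$$\mathbb E\operatorname{Tr}(\mathcal T_jS^{\otimes j}\mathcal T_j^\top)\le C\varepsilon n^k\qquad(0\le j\le k). \tag{14}$$
The pair $(x,\tilde u_t)$ gives
$$\mathbb E\mathcal Q(x,u_t)=\sum_j\gamma_j\,\mathbb E\big\langle\mathcal T_j,\ Q(w_t^{\otimes(k-j)}\otimes B_t^{\otimes j})\big\rangle_F+O(\mathcal E). \tag{15}$$

**Step 4: The one-body responses are bounded.** We claim that, outside an event of probability $e^{-cq}$,
$$|w_t|^2+\|B_t\|_F^2\le Cq\ \text{ for all }t,\qquad\sum_t\|B_tS^{-1/2}\|_F^2\le Cn. \tag{16}$$

Consider the reference law in which $x$ and $(u_l)_{l\ne t}$ keep their joint distribution, while $u_t$ and $Y/\sqrt s$ are independent standard Gaussians. By Lemma 3(ii) and $s\le q$, the true law has a density of $L^2$ norm at most $e^{Cq}$ with respect to it. So, for every unit vector $e=e(x,Y)$, Cauchy–Schwarz gives $|\langle u_t,e\rangle|\le C\sqrt q$ with probability at least $1-e^{-q}$.

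Take $e$ in the direction of $z_t=\mathbb E[\tilde u_t\mid x,Y]$. Since $|\tilde u|^2\le C_0M$, Markov's inequality gives $\mathbb E[|z_t|^2\mid Y]\le Cq$ outside an event of probability $e^{-cq}$. By Bessel's inequality, this conditional expectation dominates $|w_t|^2+\|B_t\|_F^2$. A union bound over $t$ proves the first claim.

The matrix $O=(\Omega+I)^{-1/2}BS^{-1/2}$ is a $Y$-measurable partial isometry of rank at most $3n$, and
$$\sum_t\|B_tS^{-1/2}\|_F^2=\operatorname{Tr}O^\top(\Omega+I)O\le3n+\mathbb E[|O^\top\tilde u|^2\mid Y].$$
Repeat the comparison with all of $u$ Gaussian under the reference law. The density now has norm at most $e^{Cn}$, and $|O^\top u|^2$ is chi-squared with at most $3n$ degrees of freedom under that law. This proves the second claim.

The integrand in (15) is bounded by $CM^k$, so the exceptional event is negligible.

**Step 5: Hölder's inequality.** Since $\ker S\subseteq\ker B_t$, the inner product in (15) is at most
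$$\|\mathcal T_j(S^{1/k})^{\otimes j}\|_F\ |w_t|^{k-j}\,\|B_tS^{-1/k}\|_F^{\,j}$$
in absolute value. Hölder's inequality in the eigenbasis of $S^{\otimes j}$, together with (14), gives
$$\mathbb E\|\mathcal T_j(S^{1/k})^{\otimes j}\|_F^2\le(Cn^k)^{1-2/k}(C\varepsilon n^k)^{2/k}\le Cn^k\varepsilon^{2/k}.$$
In the same way, $\|B_tS^{-1/k}\|_F^k\le\|B_t\|_F^{k-2}\|B_tS^{-1/2}\|_F^2$. By (16) and $\tau\le21n/q$,
$$\sum_t|w_t|^{k-j}\|B_tS^{-1/k}\|_F^j\le\sum_t\big(|w_t|^k+\|B_tS^{-1/k}\|_F^k\big)\le Cnq^{k/2-1}.$$
Consequently,
$$\sum_t|\mathbb E\mathcal Q(x,u_t)|\le Cn^{k/2+1}q^{k/2-1}\varepsilon^{1/k}+C\tau\mathcal E.$$
Substituting into Lemma 3(iii) and using (12), we conclude that
$$W^2\le Cn^{k+1}\varepsilon^{1/k}+Cn\,(n/q)^{k/2}\mathcal E\le Cn^{k+1}\varepsilon^{1/k}.\qquad∎$$

## F Limitations and Future Directions

- **Intermediate Horizons.** For $n^{k+1+2c_k}<T<n^{4k}$, our bounds differ by a factor of up to $n^{1/3}$. We have not optimized the small constant $c_k$, and we do not know whether $\mathcal R(n,T)$ is the correct order throughout this range.
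- **Large Systems.** The results require $n$ to be large in terms of $k$. They establish scaling laws and give no useful numerical bounds for a few qubits.
- **Computation.** Algorithm 1 optimizes over all states and may prepare states of large circuit complexity. The regret attainable with efficient computation or shallow circuits is open.
- **Noise Model.** The lower bound assumes noise of constant variance. Measurement schemes whose variance vanishes near an eigenstate may allow smaller regret.
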